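\documentclass{article}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage{bm}
\usepackage{geometry}
\usepackage[sort&compress]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbf{R}}
\newenvironment{proof}{\par\noindent\emph{Proof.} }{\hfill$\square$\par\medskip}
\allowdisplaybreaks[4]

\title{Limit Laws for the Maximum Interpoint Distance of Dependent Variables at Exponential Sample Sizes and Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M_n$ be the largest Euclidean distance among $n$ independent copies of a $p$-dimensional random vector. We study components with a short-range Gibbs law that are either sub-gaussian, or bounded and passed through a short-range linear filter. When $\log n$ is at most a suitable multiple of $p$, the law of $M_n$ is within $Cn^{-c}$ of the law of the maximum of $\binom n2$ independent distances. In this range $M_n^2$ is asymptotically Gumbel if the components have no atoms or if $\log n=o(p)$. For unfiltered components on $[0,1]$ whose density has the same power behavior at both endpoints, no growth condition is needed: the error is at most $C(n^{-c}+e^{-cp})$ for all $n$ and $p$, and the Gumbel law holds whenever $n,p\to\infty$. If the two powers differ and the interaction is Lipschitz, the approximation holds if and only if $\log n=o(p^{3/2})$. At the scale $p^{3/2}$ a Gumbel law with an explicit extremal index appears.
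\end{abstract}

\section{Introduction}

For independent copies $\bm X_1,\dots,\bm X_n$ of a random vector $\bm X\in\mathbb R^p$, put
\begin{equation*}
M_n=\max_{1\le i<j\le n}|\bm X_i-\bm X_j|,
\end{equation*}
where $|\cdot|$ is the Euclidean norm. There are $N=\binom n2$ distances, and two of them are dependent when they share a point. The basic question is whether this dependence affects the law of the maximum.

In fixed dimension it often does. Limit laws are known for normal and other spherically symmetric populations \citep{MR93,JJ15}, for elliptical populations \citep{DFS15}, and for various bounded regions \citep{ANR02,HJ26}. They depend on the shape of the population, and some of them are not extreme-value distributions.

In high dimension the usual limit is Gumbel. \citet{TLX22} and \citet{HK25} proved this for i.i.d.\ standardized components whose fourth moment $\kappa_4$ is at most $5$. \citet{HJPQ26} removed the bound on $\kappa_4$. \citet{YF23} treated the dependent model $\bm X=\R^{1/2}\bm\epsilon$ under a mixing condition, with $\kappa_4<5$ and at best $\log n=o(p^{1/21})$. All these proofs replace the squared distances, or their tails, by Gaussian ones, and none goes beyond $\log n=o(p^{1/3})$. The uniform law on the sphere is understood for all growth rates \citep{CFJ13}, but in that case the distances are pairwise independent.

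This leaves a wide gap between the two theories. We ask how many points can be drawn before the dependence between distances becomes visible. For components with a short-range Gibbs law, such as a Markov chain with transition densities bounded above and below, we obtain three answers.
\begin{itemize}
\item[(i)] Exponentially many points can be drawn, whatever the fourth moment (Theorem \ref{th1}). This holds for sub-gaussian components, and for the model of \citet{YF23} with bounded innovations and correlations $O(k^{-\gamma})$, $\gamma>3$.
\item[(ii)] If the components are unfiltered, lie in $[0,1]$, and have a density with the same power behavior at $0$ and $1$, any number of points can be drawn (Theorem \ref{th2}). The Gumbel law then needs only $n\to\infty$ and $p\to\infty$.
\item[(iii)] If the two powers differ and the interaction is Lipschitz, there is a sharp transition at $\log n\asymp p^{3/2}$ (Theorem \ref{th3}). It is present even for i.i.d.\ Beta components.
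\end{itemize}

The proofs use no Gaussian approximation of the distances. We tilt the law of one pair until its distance is typically as large as $M_n$. The tilted pair has relative entropy $\log N$, which equals twice the relative entropy of one point plus the mutual information between the two points. If the mutual information dominates the fluctuations, an endpoint of an extreme pair is unlikely to have a second distant partner, and the Chen--Stein method applies after a truncation. The transition in (iii) occurs where the fluctuations become as large as the mutual information.

A truncation governed by an entropy inequality of this kind was used for sequence alignment by \citet{DKZ94}, and for Markov sequences by \citet{H06}. The work here is to control the mutual information, the fluctuations and the local behavior of the tail under dependence, uniformly as the tilt ranges from $0$ to $\infty$.

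\section{Main results}

Fix $\gamma>3$ throughout.

\begin{definition}[local function]
Let $F$ be a real function on a product space $E^p$. Write $\omega^t$, $\omega^s$ and $\omega^{st}$ for $\omega$ with new values substituted at $t$, at $s$, and at both. Taking suprema over $\omega$ and the new values, set
\begin{equation*}
\delta_t(F)=\sup|F(\omega)-F(\omega^t)|,\qquad
\delta_{st}(F)=\sup|F(\omega)-F(\omega^s)-F(\omega^t)+F(\omega^{st})|.
\end{equation*}
We call $F$ $K$-local if $\delta_t(F)\le K$ and $\delta_{st}(F)\le K|s-t|^{-\gamma}$ for all $s\ne t$.
\end{definition}

Let $\mu$ be a fixed non-degenerate law on $\mathbb R$. Our model is
\begin{equation}\label{model}
\bm X=\R^{1/2}Z,\qquad Z\sim P(dz)=e^{H(z)}\mu^{\otimes p}(dz),
\end{equation}
where $\R=(r_{st})$ is positive semidefinite with unit diagonal. Both $H$ and $\R$ may depend on $p$. Adding a mean vector does not change $M_n$. We use two conditions.
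\begin{itemize}
\item[(C1)] For some $K$ independent of $p$, the function $H$ is $K$-local on $(\operatorname{supp}\mu)^p$, and $|r_{st}|\le K|s-t|^{-\gamma}$ for $s\neq t$.
\item[(C2)] Either $\mu$ has bounded support, or $\R=\mathbf I_p$ and $\int e^{ty^2}\mu(dy)<\infty$ for some $t>0$.
\end{itemize}

\begin{remark}
Stationarity is not required. Condition (C1) covers the following examples.
\begin{itemize}
\item The linear model $H=0$, with $\R$ an $AR(1)$ or an $m$-dependent correlation matrix.
\item Markov chains of fixed order whose initial and transition densities with respect to $\mu$ are bounded away from $0$ and $\infty$.
\item Pair interactions $H(z)=\mathrm{const}+\sum_{s<t}J_{st}(z_s,z_t)$ with $\sup|J_{st}|=O(|s-t|^{-\gamma})$.
\end{itemize}
\end{remark}

Let $Z'$ be an independent copy of $Z$, and let
\begin{equation*}
S=S(Z,Z')=(Z-Z')^T\R(Z-Z')
\end{equation*}
be one squared distance. We measure the effect of the dependence between distances by
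\begin{equation*}
d_{n,p}=\sup_{u}\left|\Prob(M_n^2\le u)-\Prob(S\le u)^N\right|.
\end{equation*}
Put $\Lambda(\theta)=\log\E e^{\theta S}$ and $L(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)$. For $n\ge3$, define $\theta_n>0$ and $b_n$ by
\begin{equation*}
L(\theta_n)=\log N,\qquad b_n=\inf\{u:N\Prob(S>u)\le1\}.
\end{equation*}
These constants depend only on $N$ and the law of $S$. The existence of $\theta_n$ in the cases below is part of the proofs. Let $\xi$ have distribution function $\exp(-e^{-x})$.

\begin{theorem}\label{th1}
Assume (C1)--(C2). There are $\ell,c,C>0$ such that
\begin{equation*}
d_{n,p}\le Cn^{-c}\qquad\text{whenever } n\ge3 \text{ and }\log n\le\ell p .
\end{equation*}
If $n\to\infty$ in this range, and either $\mu$ has no atoms or $\log n=o(p)$, then
\begin{equation}\label{gumbel}
\theta_n(M_n^2-b_n)\xrightarrow{d}\xi .
\end{equation}
If $\mu$ has no atoms and $\int e^{ty^2}\mu(dy)<\infty$ for every $t$, then any $\ell>0$ is allowed, with $c$ and $C$ depending on $\ell$.
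\end{theorem}

The next two theorems take $\mu=\mathrm{Beta}(\alpha,\beta)$, with density proportional to $y^{\alpha-1}(1-y)^{\beta-1}$ on $[0,1]$. Bounded one-site factors can be absorbed into $H$, so this choice only fixes the behavior at the endpoints.

\begin{theorem}\label{th2}
Assume (C1), $\R=\mathbf I_p$ and $\mu=\mathrm{Beta}(\alpha,\alpha)$. There are $c,C>0$ such that
\begin{equation*}
d_{n,p}\le C\left(n^{-c}+e^{-cp}\right)\qquad\text{for all } n\ge3,\ p\ge1 .
\end{equation*}
Moreover, \eqref{gumbel} holds as $n,p\to\infty$, with no relation between $n$ and $p$.
\end{theorem}

In particular, Theorem \ref{th2} applies to every Markov chain on $[0,1]$ whose initial and transition densities are bounded away from $0$ and $\infty$.

For unequal powers we need a law on the corners of the cube. For $\sigma\in\{0,1\}^p$, let $\bar\sigma=\bm 1-\sigma$ and
\begin{equation*}
\pi_p(\sigma)\propto e^{H(\sigma)+H(\bar\sigma)},\qquad U(\sigma)=\sum_{t=1}^p(2\sigma_t-1).
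\end{equation*}
Let $h_p$ be the Shannon entropy of $\pi_p$ and let $v_p^2$ be the variance of $U$ under $\pi_p$. With $\Phi$ the standard normal distribution function, define
\begin{equation*}
\zeta_n=\frac{\alpha+\beta}{2|\alpha-\beta|}\cdot\frac{p\,h_p}{v_p\log n},\qquad \vartheta_n=2\Phi(\zeta_n)-1 .
\end{equation*}

\begin{theorem}\label{th3}
Assume (C1), $\R=\mathbf I_p$ and $\mu=\mathrm{Beta}(\alpha,\beta)$ with $\alpha\ne\beta$. Assume also that $|H(z)-H(z')|\le K\|z-z'\|_1$ on $[0,1]^p$. Let $n,p\to\infty$. Then $\zeta_n\asymp p^{3/2}/\log n$, and there are $a_n>0$ such that, for every $x$,
\begin{equation}\label{index}
\Prob(S\le b_n+a_nx)^N\to e^{-e^{-x}},\qquad
\Prob(M_n^2\le b_n+a_nx)-\exp(-\vartheta_ne^{-x})\to0 .
\end{equation}
Consequently, $d_{n,p}\to0$ if and only if $\log n=o(p^{3/2})$, and $d_{n,p}\to1$ if $\log n/p^{3/2}\to\infty$.
\end{theorem}

For independent components, $h_p=p\log2$ and $v_p=\sqrt p$. If in addition $\log n\sim\lambda p^{3/2}$, the extremal index $\vartheta_n$ tends to
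\begin{equation*}
2\Phi\left(\frac{(\alpha+\beta)\log 2}{2\lambda|\alpha-\beta|}\right)-1 .
\end{equation*}

\begin{remark}
The condition $\R=\mathbf I_p$ cannot be dropped from Theorem \ref{th2}. Take $H=0$, $\mu$ uniform on $[0,1]$, and $r_{st}=r^{|s-t|}$ with $0<r<1$. Then $S$ is maximal only when $Z$ and $Z'$ are the corners $\bm0$ and $\bm1$, and its deficit is asymptotically linear near these corners.

Fix $p$ and let $n\to\infty$. After scaling, the deficit of $M_n^2$ converges to $E_1^{1/p}+E_2^{1/p}$, where $E_1,E_2$ are independent unit exponentials. For the maximum of $N$ independent copies of $S$, the same scaling gives the survival function $\exp\{-x^{2p}/\binom{2p}p\}$. As $p\to\infty$, the first law is located at $2+O(1/p)$ and the second at $2-(\log p)/(2p)+O(1/p)$. Hence $\lim_p\lim_n d_{n,p}=1$.
\end{remark}

\begin{remark}
We do not treat unbounded innovations when $\R\ne\mathbf I_p$. In the setting of Theorem \ref{th3}, we do not identify a non-degenerate limit law when $\log n/p^{3/2}\to\infty$.
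\end{remark}

The results apply to the covariance and outlier tests based on $M_n$ that are discussed by \citet{YF23}. Suppose the null hypothesis specifies \eqref{model} and $S$ has a continuous law. Reject when $M_n^2>u$, where $\Prob(S\le u)^N=1-\eta$. This critical value involves only one pair, and the size of the test differs from $\eta$ by at most $d_{n,p}$. Under Theorem \ref{th3} the size is $1-(1-\eta)^{\vartheta_n}+o(1)$.

\section{Proof of main results}

The constants $c,C>0$ may change from line to line and never depend on $n$ or $p$. We enlarge $K$ when necessary. We begin with five lemmas.

\begin{lemma}\label{cs}
Let $Z_1,\dots,Z_n$ be i.i.d.\ and let $A$ be a symmetric set of pairs. Put $q=\Prob((Z_1,Z_2)\in A)$ and $\deg(z)=\Prob((z,Z_2)\in A)$. Suppose that $\deg\le\delta/n$ on a set $G$, and put $\lambda_G=N\Prob((Z_1,Z_2)\in A\cap G^2)$. Then, for $B\in(0,\infty]$,
\begin{align*}
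\left|\Prob\big((Z_i,Z_j)\notin A\text{ for all }i<j\big)-e^{-\lambda_G}\right|
\le4\delta+\frac{n^2q}B+2N\Prob\Big((Z_1,Z_2)\in A,\ Z_1\notin G,\ \deg(Z_1)\le\frac Bn\Big).
\end{align*}
\end{lemma}

\begin{proof}
Consider the events $(Z_i,Z_j)\in A\cap G^2$. Each is independent of the family of events indexed by pairs disjoint from $\{i,j\}$. By Theorem 1 of \citet{AGG89}, the probability that none occurs is within $(1\wedge\lambda_G^{-1})(b_1+b_2)$ of $e^{-\lambda_G}$. Here $b_1$ is the sum, over overlapping pairs, of the products of the two probabilities, and $b_2$ is the sum of the joint probabilities over distinct overlapping pairs. Each pair overlaps at most $2n$ pairs and $\deg\le\delta/n$ on $G$, so $b_1,b_2\le2\delta\lambda_G$.

By Markov's inequality, some point has $\deg>B/n$ with probability at most $n^2q/B$. The last term bounds the probability of any remaining pair in $A\setminus G^2$.
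\end{proof}

In the next three lemmas, $\nu$ is a probability measure on a standard Borel space $E$, and
\begin{equation}\label{gibbs}
Q(d\omega)\propto e^{W(\omega)}\nu^{\otimes p}(d\omega),\qquad W\text{ is $K$-local},\qquad V\ge1,\quad\int e^{V/K}d\nu\le K ,
\end{equation}
where $V$ is a function on $E$. Expectations are under $Q$, and constants depend only on $K$ and $\gamma$. We say that $F$ \emph{has weight $V$} if
\begin{equation*}
|F(\omega)-F(\tilde\omega)|\le V(\omega_t)+V(\tilde\omega_t)
\end{equation*}
whenever $\omega$ and $\tilde\omega$ differ only at $t$. We call $F$ \emph{regular} if, in addition, $\delta_{st}(F)\le K|s-t|^{-\gamma}$. The conditional law of $\omega_t$, given any set of other coordinates, has a $\nu$-density between $e^{-K}$ and $e^K$.

The first of these lemmas uses the coupling of \citet{BFG99} and the standard martingale method.

\begin{lemma}\label{conc}
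(i) If $F$ has weight $V$ and depends on $k$ consecutive coordinates, then
\begin{equation*}
\E e^{\lambda(F-\E F)}\le e^{C\lambda^2k}\qquad(|\lambda|\le c).
\end{equation*}
Hence $Q(|F-\E F|>xk)\le2e^{-ck(x\wedge x^2)}$ and $\E(F-\E F)^4\le Ck^2$.

(ii) The conditional laws of $\omega_{>t+k}$ given two values of $\omega_{\le t}$ differ in total variation by an amount that tends to $0$ as $k\to\infty$, uniformly in $p$, $t$ and the two values.
\end{lemma}

\begin{proof}
Suppose two pasts $\omega_{<j}$ and $\tilde\omega_{<j}$ agree in their last $i$ coordinates. By telescoping, $W(\omega_{<j},\cdot)-W(\tilde\omega_{<j},\cdot)$ has oscillation at most
\begin{equation*}
\varepsilon_i=K\sum_{d>i}d^{1-\gamma},\qquad\text{and}\qquad\sum_{i\ge0}\varepsilon_i<\infty .
\end{equation*}
The two conditional densities $g,\tilde g$ of the next coordinate therefore have ratio between $e^{-\varepsilon_i}$ and $e^{\varepsilon_i}$.

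Starting from any two pasts, couple the successive coordinates maximally. Assign the cost $V(\omega_j)+V(\tilde\omega_j)$ to a disagreement at $j$. After $i$ consecutive agreements, the next step is a disagreement with probability at most $1-e^{-\varepsilon_i}$, and its expected cost is $\int V|g-\tilde g|\,d\nu\le C\varepsilon_i$. Each run of agreements lasts to the end with probability at least $\exp(-\sum_i\varepsilon_i)$. Thus the number of runs is dominated by a geometric variable, and the expected total cost is at most $C$. A run ends in a disagreement after $i$ or more agreements with probability at most $\sum_{j\ge i}\varepsilon_j$. This gives (ii).

For (i), first reveal together all coordinates that precede those on which $F$ depends, and then reveal the $k$ relevant coordinates in order. By the bound on the cost, the first martingale increment of $F$ is at most $C$ in absolute value, and the increment at $t$ is at most $V(\omega_t)+C$. The increments have uniformly bounded conditional exponential moments, which proves (i).
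\end{proof}

Let $F$ be regular. Draw $\omega$ from $Q$, choose $t$ uniformly, and resample $\omega_t$ from its conditional law given all other coordinates. This gives an exchangeable pair $(\omega,\omega^*)$. Put $\Delta=F(\omega^*)-F(\omega)$. Let $\Pi_\omega$ be the law of $\Delta$ given $\omega$, and let $\bar\Pi$ be its unconditional law, which is symmetric.

\begin{lemma}\label{var}
For bounded Lipschitz $\chi$, the function $\omega\mapsto p\,\Pi_\omega(\chi)$ satisfies $\delta_s\le C(\|\chi\|_\infty+\mathrm{Lip}\,\chi)$ for all $s$. If $\E(\Delta^2\wedge1)\ge1/K$, then $\Var F\ge cp$.
\end{lemma}

\begin{proof}
The function is a sum over the resampled site $t$. Changing $\omega_s$ changes the term $t=s$ by at most $2\|\chi\|_\infty$. For $t\ne s$, it changes the argument of $\chi$ by at most $\delta_{st}(F)$ and the logarithm of the conditional density by at most $\delta_{st}(W)$. Summing over $t$ proves the first claim.

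Now take $\chi(v)=(-1)\vee(v\wedge1)$ and $G=p\,\Pi_\omega(\chi)$. Then $\E G=0$, and $\Var G\le Cp$ by Lemma \ref{conc}. By exchangeability,
\begin{equation*}
-\E(FG)=\frac p2\,\E[\Delta\chi(\Delta)]\ge\frac p{2K}.
\end{equation*}
The Cauchy--Schwarz inequality gives the second claim.
\end{proof}

The next lemma takes the place of a local limit theorem. It is in the spirit of the ratio limit theorem of \citet{KO64}. Exchangeable pairs were used for local limit theorems by \citet{RR15}.

\begin{lemma}\label{ratio}
Consider a sequence of laws \eqref{gibbs} and regular functions $F$ with a common $K$, such that $\E(\Delta^2\wedge1)\ge1/K$. Let $0<\tau\le K$ and $m=\tau^2p\to\infty$. Let $Y=\tau F+\mathrm{const}$ satisfy $\E|Y|=O(\sqrt m)$. Suppose that
\begin{equation}\label{nonlat}
\tau\to0,\qquad\text{or}\qquad\liminf\E(1-\cos\lambda\Delta)>0\ \text{ for every }\lambda\ne0 .
\end{equation}
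Then $\E[e^{-Y};Y>x]/\E[e^{-Y};Y>0]\to e^{-x}$ for every $x\in\mathbb R$.
\end{lemma}

\begin{proof}
Put $w(y)=e^{-|y|/2}$ and $f(z)=\E w(Y+z)/\E w(Y)$. Jensen's inequality gives
\begin{equation}\label{mass}
\E w(Y)\ge e^{-C\sqrt m}.
\end{equation}
The function $\log f$ is $\frac12$-Lipschitz, $f(0)=1$, and $\E|\Delta|\le C$. Along a subsequence we may therefore assume that $f\to f_\infty$ locally uniformly, $\tau\to\tau_\infty$, and $\bar\Pi\to\Pi$ weakly. We show that $f_\infty\equiv1$.

Let $k$ be smooth with compact support, and put $g=w*k$. Then $|g|+|g'|+|g''|\le Cw$. Let $\psi$ be odd and Lipschitz with compact support. Exchangeability gives $\E[\psi(\Delta)\{g(Y+\tau\Delta)+g(Y)\}]=0$, that is,
\begin{equation}\label{exch}
\E\left[\psi(\Delta)\frac{g(Y+\tau\Delta)-g(Y)}\tau\right]=-\frac2\tau\E[g(Y)\Pi_\omega(\psi)].
\end{equation}
The variable $\Pi_\omega(\psi)$ has mean zero. By Lemmas \ref{conc} and \ref{var}, its variance is $O(1/p)$, and for small fixed $\eta>0$ its absolute value exceeds $\eta\tau$ with probability at most $2e^{-c\eta^2m}$. The right side of \eqref{exch} is thus bounded in absolute value by
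\begin{equation*}
C\eta\,\E w(Y)+Cm^{-1/2}e^{-c\eta^2m/2}.
\end{equation*}
By \eqref{mass}, and since $\eta$ is arbitrary, it is $o(\E w(Y))$.

The left side of \eqref{exch} equals $\E[w(Y)\Pi_\omega(\chi_Y)]$, where
\begin{equation*}
\chi_y(v)=\psi(v)\frac{g(y+\tau v)-g(y)}{\tau w(y)} .
\end{equation*}
These functions are uniformly bounded and uniformly Lipschitz, and they have a common compact support. Applying Lemmas \ref{conc} and \ref{var} to a finite net shows that $\sup_y|\Pi_\omega(\chi_y)-\bar\Pi(\chi_y)|\le\eta$ outside an event of probability $C_\eta e^{-c_\eta p}$. By \eqref{mass}, we may replace $\Pi_\omega$ by $\bar\Pi$ with error $o(\E w(Y))$. Divide \eqref{exch} by $\E w(Y)$ and pass to the limit. With $G=f_\infty*k$, we obtain
\begin{equation*}
\int\psi(v)\frac{G(\tau_\infty v)-G(0)}{\tau_\infty}\,\Pi(dv)=0,
\end{equation*}
where the quotient means $vG'(0)$ if $\tau_\infty=0$.

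If $\tau_\infty=0$, choose $\psi$ with $\int v\psi(v)\Pi(dv)>0$. This is possible because $\Pi$ is not concentrated at $0$. Then $G'(0)=0$ for every $k$, so $f_\infty$ is constant.

If $\tau_\infty>0$, the symmetry of $\Pi$ and the arbitrariness of $\psi$ give $G(\tau_\infty v)=G(-\tau_\infty v)$ for $v\in\operatorname{supp}\Pi$. Since $k$ is arbitrary, every such $2\tau_\infty v$ is a period of $f_\infty$. By \eqref{nonlat}, these periods generate a dense subgroup of $\mathbb R$. Again $f_\infty$ is constant.

Hence $f\to1$ locally uniformly along the whole sequence. Since $\frac14w-w''$ is the unit mass at $0$, the distribution $\frac14f-f''$ is the law of $-Y$ divided by $\E w(Y)$. These positive measures therefore converge vaguely to one quarter of Lebesgue measure. Also $\E[e^{-Y};Y>B]\le e^{-B/2}\E w(Y)$ for $B>0$. It follows that $\E[e^{-Y};Y>x]/\E w(Y)\to e^{-x}/4$.
\end{proof}

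We now return to the model \eqref{model}. Define the tilted law of a pair, and the function $\varphi$, by
\begin{equation*}
dQ_\theta=e^{\theta S-\Lambda(\theta)}d(P\otimes P),\qquad \varphi(z)=\log\E e^{\theta S(z,Z')} .
\end{equation*}
We regard $Q_\theta$ as a law on sequences with coordinates $\omega_t=(z_t,z_t')$. Its relative entropy with respect to $P\otimes P$ is $L(\theta)$. Both of its marginals equal $P_\theta=e^{\varphi-\Lambda}P$. Let $I$ be the relative entropy of $Q_\theta$ with respect to $P_\theta\otimes P_\theta$, which is the mutual information of the pair. Then $I=\theta\Lambda'+\Lambda-2\E_{Q_\theta}\varphi(Z)$, or equivalently
\begin{equation}\label{identity}
\E_{Q_\theta}\varphi(Z)-\theta\Lambda'(\theta)=-\tfrac12\{L(\theta)+I\}.
\end{equation}

\begin{lemma}\label{master}
Let $\theta=\theta_n$, $0<\tau\le K$, $\kappa\ge1$ and $m=\tau^2p$. Suppose that $Q=Q_\theta$ has the form \eqref{gibbs}, and that
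\begin{itemize}
\item[(a)] $F=\theta S/\tau$ is regular, with $\E(\Delta^2\wedge1)\ge1/K$;
\item[(b)] $\varphi(z)/(\tau\kappa)$ has weight $V$;
\item[(c)] $I\ge m/K$.
\end{itemize}
If $m\ge C\kappa^4$, then $d_{n,p}\le Ce^{-cm/\kappa^2}+1/N$. If the hypotheses hold along a sequence with $n\to\infty$, $m/\kappa^4\to\infty$ and \eqref{nonlat}, then \eqref{gumbel} holds and $N\Prob(S>b_n+x/\theta_n)\to e^{-x}$.
\end{lemma}

\begin{proof}
Put $Y_0=\theta\{S-\Lambda'(\theta)\}$, so that $d(P\otimes P)=N^{-1}e^{-Y_0}dQ$. Under $Q$, the variable $Y_0$ has mean zero, variance at least $cm$, and fourth moment at most $Cm^2$. H\"older's inequality gives $\E_Q(-Y_0)^+=\frac12\E_Q|Y_0|\ge c\sqrt m$. The Paley--Zygmund and Chebyshev inequalities then give $Q(-C\sqrt m<Y_0<-c\sqrt m)\ge c$. Therefore
\begin{equation}\label{level}
N\Prob(Y_0>-C\sqrt m)\ge ce^{c\sqrt m},\qquad N\Prob(Y_0>0)\le1 .
\end{equation}

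Fix a small $\eta>0$, and put $u_0=\Lambda'(\theta)-\eta m/(\theta\kappa^2)$. For $u\ge u_0$, apply Lemma \ref{cs} with
\begin{equation*}
A=\{S>u\},\qquad G=\Big\{z:\varphi(z)\le\E_Q\varphi+\frac m{4K}\Big\},\qquad B=\infty .
\end{equation*}
If $z\in G$ and $\eta\le1/(8K)$, then Markov's inequality, \eqref{identity} and (c) give
\begin{equation*}
\deg(z)\le e^{\varphi(z)-\theta u_0}\le N^{-1/2}e^{-m/(8K)}\le\frac2ne^{-m/(8K)} .
\end{equation*}
By (b) and Lemma \ref{conc}, $Q(Z\notin G)\le2e^{-cm/\kappa^2}$. Hence, for $\eta$ small enough,
\begin{equation*}
N\Prob(S>u,\ Z\notin G)\le e^{\eta m/\kappa^2}Q(Z\notin G)\le2e^{-cm/(2\kappa^2)} .
\end{equation*}
Twice this quantity also bounds $|N\Prob(S>u)-\lambda_G|$. Thus
\begin{equation*}
\left|\Prob(M_n^2\le u)-e^{-N\Prob(S>u)}\right|\le Ce^{-cm/\kappa^2}\qquad(u\ge u_0).
\end{equation*}
When $m\ge C\kappa^4$, \eqref{level} gives $N\Prob(S>u_0)\ge cm$. Both terms on the left are then at most $Ce^{-cm/\kappa^2}$ at $u_0$, and so also for $u<u_0$. Since $|e^{-Nq}-(1-q)^N|\le1/N$ for $q\in[0,1]$, the bound on $d_{n,p}$ follows.

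For large $m$, \eqref{level} gives $\theta|b_n-\Lambda'(\theta)|\le C\sqrt m$. Lemma \ref{ratio} therefore applies to $Y=\theta(S-b_n)$, and yields
\begin{equation*}
\frac{\Prob(S>b_n+x/\theta)}{\Prob(S>b_n)}=\frac{\E_Q[e^{-Y};Y>x]}{\E_Q[e^{-Y};Y>0]}\to e^{-x}.
\end{equation*}
By definition, $N\Prob(S>b_n)\le1<N\Prob(S>b_n-x/\theta)$ for $x>0$. Hence $N\Prob(S>b_n)\to1$. Together with $d_{n,p}\to0$, this proves the remaining claims.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

Fix any $\theta_0>0$ with $\int e^{3\theta_0y^2}\mu(dy)<\infty$. We verify the hypotheses of Lemma \ref{master} uniformly for $0<\theta\le\theta_0$, with $\tau=\theta$, $F=S$ and $\kappa=1$.

\medskip\noindent
Step 1: the tilted law and condition (a).

Put $D_t=z_t-z_t'$. The law $Q_\theta$ has the form \eqref{gibbs}, with
\begin{equation*}
\nu_\theta(dx,dy)\propto e^{\theta(x-y)^2}\mu(dx)\mu(dy),\qquad
W=H(z)+H(z')+\theta\sum_{s\ne t}r_{st}D_sD_t ,
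\end{equation*}
and $V(x,y)=C(1+x^2+y^2)$. Indeed, by (C2) the last sum either vanishes or involves bounded variables, so $W$ is local. For the same reason, $S$ is regular. Also $\nu_\theta\ge c\,\mu\otimes\mu$.

Given all coordinates other than $t$, we have $S=D_t^2+2hD_t+\mathrm{const}$, with $|h|\le C$. The old and the new value of $\omega_t$ are conditionally independent, and each has law at least $c\,\mu\otimes\mu$. Under $\mu\otimes\mu$, the support of $D_t$ contains at least three points, so $D_t^2+2hD_t$ is non-degenerate for every $h$. Compactness in $h$ gives $\E(\Delta^2\wedge1)\ge c$.

If $\mu$ has no atoms, then neither does $D_t^2+2hD_t$. The same argument then gives $\E(1-\cos\lambda\Delta)\ge c_\lambda>0$ for each $\lambda\ne0$.

Lemmas \ref{conc} and \ref{var} now show that $\Lambda''(\theta)\asymp p$ on $[0,\theta_0]$. Thus
\begin{equation}\label{Lsize}
L(\theta)=\int_0^\theta t\Lambda''(t)\,dt\asymp\theta^2p .
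\end{equation}

\medskip\noindent
Step 2: condition (b).

Let $\E^z$ denote expectation for $Z'$ under the law proportional to $e^{\theta S(z,z')}P(dz')$. Then
\begin{equation*}
\partial_t\varphi(z)=2\theta\,[\R(z-\E^zZ')]_t .
\end{equation*}
If $\mu$ has bounded support, this is $O(\theta)$ on the convex hull of the support. Otherwise $\R=\mathbf I_p$. The law of $Z_t'$ under $\E^z$ is then at most $e^K\mu_{\theta,z_t}$, where $\mu_{\theta,x}(dy)\propto e^{\theta(x-y)^2}\mu(dy)$. We have
\begin{equation*}
\int e^{\theta_0y^2}\mu_{\theta,x}(dy)\le e^{2\theta_0x^2}\int e^{3\theta_0y^2}\mu(dy).
\end{equation*}
Jensen's inequality gives $\E^z(Z_t')^2\le C(1+z_t^2)$, so $|\partial_t\varphi|\le C\theta(1+|z_t|)$. In both cases $\varphi/\theta$ has weight $V$, after enlarging the constant in $V$.

\medskip\noindent
Step 3: condition (c).

Let $(Z,Z')$ and $(\tilde Z,\tilde Z')$ be independent with law $Q_\theta$, and put
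\begin{equation*}
T=S(Z,Z')+S(\tilde Z,\tilde Z')-S(Z,\tilde Z')-S(\tilde Z,Z')=-2(Z-\tilde Z)^T\R(Z'-\tilde Z').
\end{equation*}
Let $\Psi(a)=\log\E e^{-a\theta T}$. Exchanging $Z'$ and $\tilde Z'$ shows that $\Psi(1)=0=\Psi(0)$.

For $0\le a\le1$, tilt the law of the quadruple by $e^{-a\theta T}$. As in Step 1, the result has the form \eqref{gibbs}, with four real variables at each site. The one-site measure is obtained from $\mu^{\otimes4}$ by a factor whose exponent lies between $0$ and $2\theta_0$ times the sum of the four squares. So we can take $V$ to be a multiple of one plus this sum, and $T$ is regular.

Given the other sites, $T=-2(uv+hu+h'v)+\mathrm{const}$, where $u=z_t-\tilde z_t$, $v=z_t'-\tilde z_t'$, and $h,h'$ are bounded. Under $\mu^{\otimes4}$, the variables $u$ and $v$ are independent and non-degenerate, so this expression is non-degenerate for all $h,h'$. Compactness and Lemma \ref{var} give $\Psi''(a)\ge c\theta^2p$ on $[0,1]$. Consequently $\theta\E T=-\Psi'(0)\ge c\theta^2p/2$, that is,
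\begin{equation*}
\E_{Q_\theta}S-\E_{P_\theta\otimes P_\theta}S\ge c\theta p .
\end{equation*}
The pair $(Z,\tilde Z')$ has law $P_\theta\otimes P_\theta$, and $S(Z,\tilde Z')$ is a regular function of the quadruple. The variational inequality for relative entropy and Lemma \ref{conc} give
\begin{equation}\label{DV}
I\ge\lambda\left(\E_{Q_\theta}S-\E_{P_\theta\otimes P_\theta}S\right)-C\lambda^2p\qquad(|\lambda|\le c).
\end{equation}
Taking $\lambda$ to be a small multiple of $\theta$ yields $I\ge c\theta^2p$.

\medskip\noindent
Step 4: conclusion.

By \eqref{Lsize}, there is $\ell>0$ such that $\theta_n$ exists and lies in $(0,\theta_0]$ whenever $\log n\le\ell p$. Moreover $m=\theta_n^2p\asymp\log n$. Lemma \ref{master} gives $d_{n,p}\le Cn^{-c}$, the bound being trivial for bounded $m$. It also gives \eqref{gumbel}: condition \eqref{nonlat} holds by Step 1 if $\mu$ has no atoms, and $\theta_n\to0$ if $\log n=o(p)$.

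For the last assertion, $\theta_0$ may be arbitrary. It is enough to show that $L(\theta)/p\to\infty$ as $\theta\to\infty$, uniformly in $p$. We use $|H|\le Kp$ and $\Lambda'(\theta)\ge\Lambda(\theta)/\theta$.

If $\mu$ has unbounded support, then $\R=\mathbf I_p$ and
\begin{equation*}
\frac{\Lambda'(\theta)}p\ge\frac1\theta\left\{\log\iint e^{\theta(x-y)^2}\mu(dx)\mu(dy)-2K\right\}\to\infty .
\end{equation*}
The claim follows from $L(\theta)\ge\Lambda'(\theta)-\Lambda(1)$ and $\Lambda(1)\le Cp$.

If the support has finite diameter $d$, let $S^*$ be the maximum of $D^T\R D$ over $[-d,d]^p$. By convexity it is attained at a vertex. Put $J=\sum_t(d^2-D_t^2)$. Rounding each $D_t$ independently to $\pm d$, preserving its mean, increases the expected value of the quadratic form by $J$. Hence $S+J\le S^*$.

For every $\eta>0$, requiring each $D_t$ to be close to the corresponding coordinate of an optimal vertex gives $\Prob(S\ge S^*-\eta p)\ge e^{-C_\eta p}$. Therefore
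\begin{equation*}
\E_{Q_\theta}J\le S^*-\Lambda'(\theta)\le\eta p+C_\eta p/\theta .
\end{equation*}
For $\lambda>0$, the variational inequality gives
\begin{equation*}
\frac{L(\theta)}p\ge-\frac\lambda p\E_{Q_\theta}J-2K-\log\iint e^{-\lambda\{d^2-(x-y)^2\}}\mu(dx)\mu(dy).
\end{equation*}
Let $\theta\to\infty$, then $\eta\to0$, and finally $\lambda\to\infty$. The integral tends to $0$ because $\mu$ has no atoms. \hfill$\square$

\subsection{Proof of Theorem \ref{th2}}

We allow $\mu=\mathrm{Beta}(\alpha,\beta)$ in Steps 1--3, since they are needed again for Theorem \ref{th3}. Put $\bar\alpha=(\alpha+\beta)/2$. Fix a large $\theta_0$ and consider $\theta\ge\theta_0$. We verify the hypotheses of Lemma \ref{master} with
\begin{equation*}
\tau=1,\qquad F=\theta S,\qquad \kappa=1+|\alpha-\beta|\log\theta .
\end{equation*}

\noindent
Step 1: the tilted law and condition (a).

Now $W=H(z)+H(z')$ does not depend on $\theta$. Put $e(x,y)=1-(x-y)^2$. As $r\to0$, we have $(\mu\otimes\mu)(e\le r)\sim cr^{2\bar\alpha}$. Hence
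\begin{equation}\label{laplace}
\iint\exp\{-\theta e(x,y)\}\,\mu(dx)\mu(dy)\asymp\theta^{-2\bar\alpha}.
\end{equation}
It follows that $\int\exp(\theta e/2)\,d\nu_\theta\le C$. We may therefore take $V=C(1+\theta e)$ in \eqref{gibbs}, and $F$ is regular.

The law of $\theta e$ under $\nu_\theta$ has no atoms and is weakly continuous in $\theta$. As $\theta\to\infty$, it converges to the Gamma law with shape $2\bar\alpha$. By compactness, $\E(\Delta^2\wedge1)\ge c$ and $\E(1-\cos\lambda\Delta)\ge c_\lambda>0$ for $\lambda\ne0$, uniformly in $\theta\ge\theta_0$.

By \eqref{laplace} and $\theta\E_{Q_\theta}(p-S)\le Cp$, we also have
\begin{equation}\label{Lbig}
L(\theta)=-\theta\E_{Q_\theta}(p-S)-\log\E e^{-\theta(p-S)}\ge p\,(2\bar\alpha\log\theta-C).
\end{equation}
In particular, $\theta_n$ exists for all $n\ge3$ and $p\ge1$.

\medskip\noindent
Step 2: condition (b).

Put $\varphi_1(x)=\log\int e^{\theta(x-y)^2}\mu(dy)$. Then
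\begin{equation*}
\varphi(z)=\sum_t\varphi_1(z_t)+\log\int e^{H(z')}\prod_t\mu_{\theta,z_t}(dz_t').
\end{equation*}
The last term changes by at most $K$ when one $z_t$ changes, because $\delta_t(H)\le K$.

For $x\ge1/2$ and $y\in[0,1]$, we have $y(1-y)\le x^2-(x-y)^2\le2y$. Thus
\begin{equation*}
c\theta^{-\alpha}\le e^{\varphi_1(x)-\theta x^2}\le C(\theta^{-\alpha}+\theta^{-\beta}).
\end{equation*}
The case $x<1/2$ is symmetric, and we obtain
\begin{equation*}
\varphi_1(x)=\theta\max(x,1-x)^2-\bar\alpha\log\theta+O(\kappa).
\end{equation*}
For every $y\in[0,1]$, we have $0\le1-\max(x,1-x)^2\le e(x,y)$. Hence $\varphi/\kappa$ has weight $V$.

\medskip\noindent
Step 3: condition (c).

Let $J$ count the sites $t$ at which $z_t$ and $z_t'$ lie on the same side of $1/2$. At such a site $e\ge3/4$. By \eqref{laplace}, $\E_{Q_\theta}J\le p/4$ if $\theta_0$ is large enough. Under $P_\theta\otimes P_\theta$, the variables $z_t$ and $z'_t$ are i.i.d., so $\E_{P_\theta\otimes P_\theta}J\ge p/2$. The function $J$ has bounded differences, so \eqref{DV} holds with $-J$ in place of $S$. A small fixed $\lambda$ gives $I\ge cp$.

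\medskip\noindent
Step 4: conclusion.

Let $\alpha=\beta$, so that $\kappa=1$. If $\theta_n\le\theta_0$, the proof of Theorem \ref{th1} gives $d_{n,p}\le Cn^{-c}$. If $\theta_n>\theta_0$, Lemma \ref{master} with $m=p$ gives $d_{n,p}\le Ce^{-cp}+1/N$. If $n,p\to\infty$, then $m\to\infty$ and \eqref{nonlat} holds in both cases. This proves \eqref{gumbel}. \hfill$\square$

\subsection{Proof of Theorem \ref{th3}}

Step 1: the law on the corners.

The law $\pi_p$ has the form \eqref{gibbs}, with $\nu$ uniform on $\{0,1\}$ and $V$ constant. Its one-site conditional probabilities are bounded away from $0$ and $1$, so $h_p\asymp p$. Lemmas \ref{conc} and \ref{var} give $v_p^2\asymp p$. Thus $\zeta_n\asymp p^{3/2}/\log n$. By symmetry, $U$ has mean zero. We claim that
\begin{equation}\label{clt}
U/v_p\xrightarrow{d}N(0,1)\qquad\text{under }\pi_p .
\end{equation}
Split the sites into $k$ blocks of nearly equal length, separated by gaps of length $\lfloor p^{1/4}\rfloor$. Let $k\to\infty$ sufficiently slowly. The gaps contribute $o(\sqrt p)$. By Lemma \ref{conc}(ii), the joint law of the block sums is within $o(k^{-2})$ in total variation of the product of its marginals. By Lemma \ref{conc}(i), each block sum has fourth moment at most $C(p/k)^2$. The covariances between different blocks therefore sum to $o(p)$, and Lyapunov's theorem gives \eqref{clt}.

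By passing to subsequences, we may assume that $\zeta_n\to\zeta\in[0,\infty]$, and that $\log n$ stays on one side of $p(\log p)^2$.

\medskip\noindent
Step 2: the range $\log n\le p(\log p)^2$.

Here $\vartheta_n\to1$. If $\theta_n\le\theta_0$, we use the proof of Theorem \ref{th1}. Otherwise \eqref{Lbig} gives $\kappa=O((\log p)^2)$, so $p/\kappa^4\to\infty$. Lemma \ref{master} then applies by Steps 1--3 of the preceding proof. In both cases \eqref{index} holds with $a_n=1/\theta_n$.

\medskip\noindent
Step 3: the tail of $S$ when $\log n>p(\log p)^2$.

For a corner $\sigma$, put
\begin{align*}
k(\sigma)&=\sum_t\{\alpha(1-\sigma_t)+\beta\sigma_t\}=\bar\alpha p+\tfrac12(\beta-\alpha)U(\sigma),\\
w(\sigma)&=e^{H(\sigma)}\prod_t\frac{\Gamma(\alpha)^{1-\sigma_t}\Gamma(\beta)^{\sigma_t}}{B(\alpha,\beta)} .
\end{align*}
Put $\Sigma_p=\sum_\sigma w(\sigma)w(\bar\sigma)$. Then $\pi_p(\sigma)=w(\sigma)w(\bar\sigma)/\Sigma_p$ and $\log\Sigma_p=O(p)$.

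Suppose $\|z-\sigma\|_1\le y\le1/2$. By the Lipschitz condition, the Lebesgue density of $Z$ at $z$ is $1+O(y)$ times
\begin{equation*}
e^{H(\sigma)}B(\alpha,\beta)^{-p}\prod_t|z_t-\sigma_t|^{\alpha(1-\sigma_t)+\beta\sigma_t-1}.
\end{equation*}
Dirichlet's integral gives, uniformly in $p$ and $\sigma$,
\begin{equation}\label{corner}
\Prob(\|Z-\sigma\|_1<y)=\{1+O(y)\}\frac{w(\sigma)y^{k(\sigma)}}{\Gamma(k(\sigma)+1)} .
\end{equation}
For $\varepsilon<1/4$, let $A_\varepsilon$ be the set of pairs $(z,z')$ with $\|z-\sigma\|_1+\|z'-\bar\sigma\|_1<\varepsilon$ for some corner $\sigma$. Since $k(\sigma)+k(\bar\sigma)=2\bar\alpha p$, the same calculation gives
\begin{equation}\label{tail}
\Prob(A_\varepsilon)=\{1+O(\varepsilon)\}\frac{\Sigma_p\,\varepsilon^{2\bar\alpha p}}{\Gamma(2\bar\alpha p+1)} .
\end{equation}
With $e_t=1-|z_t-z_t'|$, we have $p-S=2\sum_te_t-\sum_te_t^2\ge\sum_te_t$. For small $\varepsilon$ it follows that
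\begin{equation}\label{sandwich}
A_\varepsilon\subset\{S>p-2\varepsilon\}\subset A_{\varepsilon(1+2\varepsilon)} .
\end{equation}

Fix $x$, and choose $\varepsilon=\varepsilon(x)$ so that the fraction in \eqref{tail} equals $e^{-x}/N$. Then
\begin{equation}\label{eps}
\log\frac1\varepsilon=\frac{\log n}{\bar\alpha p}-\log p+O(1)\sim\frac{\log n}{\bar\alpha p},\qquad p\varepsilon\to0 .
\end{equation}
By \eqref{tail} and \eqref{sandwich}, $N\Prob(S>p-2\varepsilon)\to e^{-x}$. The expected number of sample pairs that have $S>p-2\varepsilon$ but lie outside $A_\varepsilon$ tends to $0$.

Since $\varepsilon(x)=\varepsilon(0)e^{-x/(2\bar\alpha p)}$, the choice $a_n=\varepsilon(0)/(\bar\alpha p)$ gives
\begin{equation*}
p-2\varepsilon(x)=b_n+a_n\{x+o(1)\}.
\end{equation*}
By monotonicity, this proves the first limit in \eqref{index}. For the second, it suffices to show that the probability of no sample pair in $A_\varepsilon$ tends to $\exp(-\vartheta e^{-x})$, where $\vartheta=2\Phi(\zeta)-1$.

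\medskip\noindent
Step 4: the degrees of an extreme pair.

Condition on $(Z,Z')\in A_\varepsilon$, and let $\sigma$ be the corner near $Z$. Up to a total variation error $O(\varepsilon)$, the corner $\sigma$ has law $\pi_p$, and given $\sigma$ the variable $\|Z-\sigma\|_1/\varepsilon$ has law $\mathrm{Beta}(k(\sigma),k(\bar\sigma)+1)$. Thus $U=O_P(\sqrt p)$ and $\|Z-\sigma\|_1/\varepsilon\to1/2$ in probability. For $A=A_\varepsilon$, formula \eqref{corner} with $y=\varepsilon-\|Z-\sigma\|_1$ gives
\begin{equation*}
\log\deg(Z)=\log w(\bar\sigma)+k(\bar\sigma)\log(\varepsilon/2)-\log\Gamma(\bar\alpha p+1)+o_P(p).
\end{equation*}
The functions $\log w(\sigma)-\log w(\bar\sigma)$ and $\log\pi_p(\sigma)$ have bounded differences. Their means under $\pi_p$ are $0$ and $-h_p$. By Lemma \ref{conc},
\begin{equation*}
\log w(\bar\sigma)=\tfrac12\log\Sigma_p-\tfrac12h_p+O_P(\sqrt p).
\end{equation*}
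By \eqref{tail} and Stirling's formula,
\begin{equation*}
-\log n=\tfrac12\log\Sigma_p+\bar\alpha p\log(\varepsilon/2)-\log\Gamma(\bar\alpha p+1)+O(\log p).
\end{equation*}
Put $\rho=\frac12(\beta-\alpha)\log(1/\varepsilon)$. Combining the last three displays, and arguing in the same way for $Z'$, we obtain
\begin{equation}\label{degrees}
\begin{aligned}
\log\{n\deg(Z)\}&=-\tfrac12h_p+\rho U+o_P(p),\\
\log\{n\deg(Z')\}&=-\tfrac12h_p-\rho U+o_P(p).
\end{aligned}
\end{equation}
By \eqref{eps}, $h_p/(2|\rho|v_p)\to\zeta$. Fix $\delta\in(0,1)$. From \eqref{clt}, \eqref{degrees} and $h_p\asymp p$, it follows that
\begin{align*}
\Prob\big(n\deg(Z)\le\delta,\ n\deg(Z')\le\delta\mid A_\varepsilon\big)&\to2\Phi(\zeta)-1=\vartheta,\\
\Prob\big(\delta<n\deg(Z)\le1/\delta\mid A_\varepsilon\big)&\to0 .
\end{align*}
Indeed, if $\zeta=\infty$, both expressions in \eqref{degrees} tend to $-\infty$ in probability. If $\zeta<\infty$, the error $o_P(p)$ is $o_P(|\rho|v_p)$, and the limit in \eqref{clt} has no atoms.

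Apply Lemma \ref{cs} with $G=\{\deg\le\delta/n\}$ and $B=1/\delta$. Then $\lambda_G\to\vartheta e^{-x}$, and the error is at most $4\delta+2\delta e^{-x}+o(1)$. Letting $\delta\to0$ proves \eqref{index}.

Finally, \eqref{index} and monotonicity give $d_{n,p}\to0$ when $\vartheta=1$. They give $\liminf d_{n,p}>0$ when $\vartheta<1$. When $\vartheta=0$, letting $x\to-\infty$ gives $d_{n,p}\to1$. Since $\zeta_n\asymp p^{3/2}/\log n$, the proof is complete. \hfill$\square$

\end{document}
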